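# Stabilization of Discrete-time NCSs with Arbitrary Input Delay and Markovian Packet Losses: Minimal Order of Linear Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies mean-square stabilization of a linear plant whose control packets are delayed, and are lost according to a finite-state Markov chain with positive transition probabilities. Instead of fixing the zero-input or hold-input strategy, we optimize over linear, possibly time-varying actuators with $r$ scalar registers. Let the plant be stabilizable, with spectral radius $\rho>1$ and Mahler measure $M$, and let the probability of $l$ consecutive losses decay like $\beta^l$. We prove that for every delay there is a stabilizing actuator of order $r$ if and only if $\beta\rho^2<1$ and $\beta^rM^2\le1$. For several actuators on independent links, each able to reach all unstable modes, the condition becomes a weak majorization, exact up to its equality cases. The key technique is a determinant inequality showing that a register can protect only one direction of the state at a time.

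## 1 Introduction

In a networked control system (NCS), the actuator has to produce an input even when its packet is missing. The two standard rules are to apply zero or to hold the last received value, and neither is always better [2]. For zero-input with independent losses of probability $\beta$ and no delay, a single-input plant can be stabilized exactly when $\beta M^2<1$, where $M$ is the product of the moduli of the unstable eigenvalues [3]. With an invertible input matrix the condition is $\beta\rho^2<1$, where $\rho$ is the spectral radius [4].

Richer actuators have also been studied. Ishii [5] showed that a class of periodic decoders does not improve on $\beta M^2<1$. Zacchia Lun et al. [6] solved the linear quadratic problem for a scaled hold over finite-state Markov channels. Quevedo et al. [7] analyzed buffers of predicted inputs, and Fischer et al. [8] bounded the sequence length needed for stability. Gupta and Martins [9] allowed general processing at the actuator.

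Delay makes the problem harder, because many packets are sent before the fate of the first is known. Tan et al. [10] treated zero-input with independent losses, and found the maximal delay for scalar and decoupled plants. Li, Li and Zhang [1], whose work is our starting point, treated hold-input with delay and Markovian losses. They characterize stabilizability by coupled Riccati-type equations. Such a test concerns one actuator and one delay. When it fails, it does not tell whether the actuator has too little memory or merely uses its memory badly.

We answer this question for linear time-varying actuators and Markov links with positive transition probabilities. Here $\beta$ is the decay rate of loss bursts. First, we bound the finite-horizon cost from below, for all actuators of given orders and all causal controllers (Theorem 1). Second, for independent links whose actuators each reach all unstable modes, we determine up to equality cases when every delay can be tolerated (Theorem 2). Finally, for one link we settle the equality cases too (Theorem 3). If the plant is stabilizable, $\rho>1$ and $\beta\rho^2<1$, then the least order that suffices at every delay is
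$$r^*=\left\lceil \frac{2\log M}{\log(1/\beta)}\right\rceil .$$
This number does not depend on the input matrix, and it depends on the link only through $\beta$.

Some of the tools have precedents. Volume arguments and time sharing among modes are standard in data-rate theorems [11]. Repeated transmission of buffered commands appears in [12]. Majorization governs stabilization over Gaussian channels [13] and preemptive scheduling on processors of different speeds [14]. To our knowledge, the lower bound in terms of actuator order (Lemma 2) and the resulting thresholds are new.

Section 2 states the problem. Section 3 gives the finite-horizon and infinite-horizon results. Section 4 contains an example and Section 5 concludes. Proofs are in the Appendices.

*Notation.* $Y'$ is the transpose of $Y$, and $Y\ge0$ ($Y>0$) means positive semi-definite (definite). We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $\|z\|=(\mathbb E|z|^2)^{1/2}$. For binary words, $ab$ is concatenation and $0^l$ is the word of $l$ zeros. Logarithms are natural.

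## 2 Problem Statement and Preliminaries

Consider a plant with $q$ actuators and input delay $d\ge0$:
$$x_{k+1}=Ax_k+\sum_{j=1}^qB_ju^{a,j}_k,\qquad x_k\in\mathbb R^n,\tag{1}$$
$$s^j_{k+1}=F^j_ks^j_k+\theta^j_kG^j_ku^{c,j}_{k-d},\qquad u^{a,j}_k=H^j_ks^j_k+\theta^j_kD^j_ku^{c,j}_{k-d}.\tag{2}$$
Here $u^{c,j}_k$ is the packet sent to actuator $j$ at time $k$, and it may have any finite dimension. We set $\theta^j_k=1$ if the packet due at time $k$ arrives, and $\theta_k^j=0$ otherwise. The entries of $s^j_k\in\mathbb R^{r_j}$ are the *registers*, and $r_j\ge0$ is the *order*. Initially $s^j_0=0$, and $u^{c,j}_k=0$ for $k<0$.

The matrices $G^j_k,D^j_k$ are arbitrary functions of $k$. The matrices $F^j_k,H^j_k$ are arbitrary functions of $k$, of $\theta^j_k$, and of the last arrival time $\tau^j_k=\max\{t<k:\theta^j_t=1\}$, taken as $-1$ before the first arrival.

Link $j$ is driven by a stationary finite-state Markov chain whose transition probabilities are all at least $\kappa>0$. The variable $\theta^j_k$ is a nonconstant function of the state of this chain at time $k$. Different links are independent. Let $\beta_j\in[\kappa,1)$ be the spectral radius of the transition matrix restricted to the loss states. For the two-state chain of [1], $\beta=\xi_{00}=\mathbb P(\theta_{k+1}=0\mid\theta_k=0)$.

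Let $\mathcal F_k$ be generated by the states of all links up to time $k$, with $\mathcal F_{-1}$ trivial. A controller is *admissible* if, for each $x_0$, the packets $u^{c,j}_k$ are $\mathcal F_{k-1}$-measurable. It need not be linear.

**Remark 1.** For one link and $m$ inputs, the choice $F_k=H_k=(1-\theta_k)I$, $G_k=D_k=I$ gives the hold-input jump system (4) of [1], whose timing we follow. It has order $m$. So do the scaled hold of [6] and a hold that discards values older than a given age. Zero-input has order $0$. A shift buffer fed by packets of $l$ predicted inputs has order $(l-1)m$.

**Definition 1.** Fix the orders $r_1,\dots,r_q$. The NCS is *stabilizable with delay $d$* if some actuators (2) and some admissible controller give $\mathbb E|x_k|^2\to0$ for all $x_0$. It is *periodically stabilizable with delay $d$* if this can be done so that:

- the actuators are periodic in $k$ and do not use $\tau^j_k$;
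- the packets are periodic linear functions of finitely many present and past plant states;
- states, registers, packets and inputs all decay exponentially in mean square.

**Problem 1.** Find the orders for which the NCS is stabilizable with every delay.

The coefficients of the design may depend on $d$, but the orders may not.

We will use the following facts about a single link. Let $p(a)$ be the stationary probability of the word $a$, with $p=1$ for the empty word, and let $\bar\theta=\mathbb E\theta_k$.

**Lemma 1.** For all words $a,b$, all $l\ge0$, and every set $\mathcal K$ of $L\ge1$ times not earlier than $k$,
$$p(ab)\ge\kappa\,p(a)p(b),\qquad p(0^l)\ge\kappa\beta^l,\tag{3}$$
$$\mathbb P(\theta_k=\dots=\theta_{k+l-1}=0\mid\mathcal F_{k-1})\le\kappa^{-2}\beta^l,\tag{4}$$
$$\mathbb E\Big[\Big(1-\frac1{\bar\theta L}\sum_{t\in\mathcal K}\theta_t\Big)^2\,\Big|\,\mathcal F_{k-1}\Big]\le\frac2{\kappa^3L}.\tag{5}$$

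*Proof.* See Appendix A.

## 3 Main Results

Give each register of actuator $j$ the *capacity* $\log(1/\beta_j)$. List the capacities of all registers as $c_1\ge c_2\ge\cdots$, and continue the list with zeros. Define
$$\delta(d)=\frac{\log\big(n(q+1)^2\kappa^{-q-6}(d+1)^3\big)}{d+1}.\tag{6}$$
Note that $\delta(d)\to0$ as $d\to\infty$. We first bound what can be achieved over a finite horizon, and then turn to Problem 1.

### 3.1 Lower Bound in the Finite Horizon Case

Over $T=d+1$ consecutive steps, the arriving packets cannot depend on the losses in those steps. If the packets are linear in a vector $x$, then so is the register content after a given loss pattern. It therefore vanishes on a subspace of codimension at most $r$. On that subspace the actuator continues as if it had received nothing. The next definition records this property.

**Definition 2.** A function $Y:\{0,1\}^T\to\mathbb R^{n\times n}$ has *memory $r$* if $Y(0^T)=0$ and the following holds. For every word $a$ of length $t<T$, there is a subspace $\mathcal N_a\subseteq\mathbb R^n$ of codimension at most $r$ such that, for $x\in\mathcal N_a$, the vector $Y(ab)x-Y(0^tb)x$ does not depend on $b\in\{0,1\}^{T-t}$.

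**Lemma 2.** Let $Y$ have memory $r$, let $\mu=\sum_\omega p(\omega)Y(\omega)$, and suppose that
$$\sum_\omega p(\omega)(Y(\omega)-\mu)'(Y(\omega)-\mu)\le I.$$
Then, for $i\le n$, the product of the $i$ largest eigenvalues of $\mu'\mu$ is at most
$$(nT^3\kappa^{-6})^i\,\beta^{-T\min(i,r)}.$$

*Proof.* See Appendix A.

**Theorem 1.** Let $A$ be invertible and let $N$ be a multiple of $d+1$. For any actuators (2) there is a matrix $P>0$ such that $\mathbb E|x_N|^2\ge x_0'Px_0$ for all $x_0$ and all admissible controllers, and
$$\log\det P\ge N\Big(2\log|\det A|-\sum_{l=1}^nc_l-n\delta(d)\Big).\tag{7}$$

*Proof.* See Appendix B.

### 3.2 Stabilization in the Infinite Horizon Case

Order the eigenvalues of $A$, with multiplicity, so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Let $\nu$ be the number of them with modulus at least one, and put
$$h_i=2\log|\lambda_i|\quad(i\le\nu),\qquad \rho=|\lambda_1|,\qquad M=|\lambda_1\cdots\lambda_\nu|.$$

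**Assumption 1.** $\rho>1$, and each pair $(A,B_j)$ is stabilizable.

**Theorem 2.**

(i) For arbitrary $A$ and $B_j$, stabilizability with delay $d$ implies
$$h_1+\dots+h_i\le c_1+\dots+c_i+i\,\delta(d),\qquad i=1,\dots,\nu.\tag{8}$$
Hence stabilizability with every delay implies
$$h_1+\dots+h_i\le c_1+\dots+c_i,\qquad i=1,\dots,\nu.\tag{9}$$

(ii) Under Assumption 1, if all inequalities in (9) are strict, then the NCS is periodically stabilizable with every delay. The period can be taken $O(d+1)$, and packets for actuator $j$ need only $r_j$ entries.

*Proof.* See Appendix C.

**Remark 2.** The actuator in (ii) is a hold device with a clock. Each register follows the hold-input rule during a loading interval, and the same number is sent to it throughout. The register is then frozen, and its content is applied to the plant to cancel one unstable coordinate. No acknowledgements are used.

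**Remark 3.** The first inequality in (9) reads $\rho^2\min_j\beta_j\le1$. Thus, as the delay grows, separate linear actuators cannot pool the reliability of their links against one mode, whatever their orders. They can only divide the modes among themselves.

For one link the answer is complete. Write
$$c=\log\frac1\beta,\qquad\varepsilon=\log(\beta^rM^2),\qquad L_0=\max\{d,\lceil4\kappa^{-3}\rceil\},\qquad g(d)=\frac{\log(\kappa^3L_0/2)}{d+2L_0}>0.$$

**Theorem 3.** Let $q=1$ and let Assumption 1 hold. For actuators of order $r$, the following are equivalent:

(a) the NCS is stabilizable with every delay;

(b) the NCS is periodically stabilizable with every delay;

(c) $\beta\rho^2<1$ and $\beta^rM^2\le1$.

More precisely, stabilizability with a given delay $d$ implies
$$\beta\rho^2<1,\qquad\varepsilon\le\nu\,\delta(d),\tag{10}$$
and the NCS is periodically stabilizable with delay $d$ whenever
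$$\beta\rho^2<1,\qquad\varepsilon<\min\{h_1,\ (1-h_1/c)\,g(d)\}.\tag{11}$$

*Proof.* See Appendix D.

**Corollary 1.** Let $q=1$. Fix $\kappa$, a plant satisfying Assumption 1, and an order $r\ge1$ with $\rho^r<M$. Let $d^*$ be the largest delay with which the NCS is stabilizable. There are constants $C_1,C_2>0$ such that, for all links with sufficiently small $\varepsilon>0$,
$$C_1\,\varepsilon^{-1}\log(1/\varepsilon)\le d^*\le C_2\,\varepsilon^{-1}\log(1/\varepsilon).$$

*Proof.* See Appendix D.

**Remark 4.** One register suffices whenever $\beta M^2<1$. It therefore attains, at every delay and under Markovian losses, the single-input threshold that [3] obtained without delay for independent losses. Apart from the boundary, $r$ registers give the threshold $\min\{\rho^{-2},M^{-2/r}\}$ for $\beta$.

**Remark 5.** The lower bounds concern the class (2), and some such restriction is unavoidable. Suppose $B$ is invertible and $D_k$ may depend on $\tau_k$. The actuator can then apply only the first deadbeat command that arrives in each period. For a long period this stabilizes whenever $\beta\rho^2<1$, with discrete logic in place of registers.

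## 4 Numerical Example

Take the link of the example in [1], with $\xi_{00}=0.9$ and $\xi_{11}=0.7$, so that $\beta=0.9$ and $\kappa=0.1$. Let
$$A=\operatorname{diag}(1.04,\,1.03,\,1.02),\qquad B=(1,1,1)'.$$
Then $(h_1,h_2,h_3)\approx(0.0784,0.0591,0.0396)$ and $c\approx0.1054$. Also
$$\beta\rho^2\approx0.973,\qquad\beta M^2\approx1.074,\qquad\beta^2M^2\approx0.967.$$
Theorem 3 gives $r^*=2$. By (10), no actuator of order one, hold-input included, stabilizes this plant when $d\ge1750$. The constants in (6) have not been optimized.

For $r=2$ and $d=10$, use three phases of Appendix C. They serve the coordinate pairs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ with loading lengths $156$, $102$, $42$. The period is $300+3(10+3)=339$, and the three coordinates are loaded for $258$, $198$ and $144$ steps. Each loss has conditional probability at most $0.9$. Over one period, the second moments of the coordinates are therefore multiplied by at most
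$$1.04^{678}\,0.9^{258}<0.56,\qquad1.03^{678}\,0.9^{198}<0.45,\qquad1.02^{678}\,0.9^{144}<0.18.$$

Now give several actuators this same $B$. Two links with $\beta_1=0.9$, $\beta_2=0.92$ and one register each have capacity sums $0.105,\,0.189,\,0.189$. These exceed $0.078,\,0.138,\,0.177$, so every delay can be tolerated. In contrast, any fixed number of links with $\beta_j=0.93$ fails at long delays, whatever the orders, because $c_1\approx0.0726<h_1$.

## 5 Conclusion

For one Markov link with positive transition probabilities, we have found the exact order that a linear actuator needs to stabilize a plant at every input delay. For several links satisfying Assumption 1, the answer is a majorization condition, up to its equality cases. These equality cases remain open, as does the exact region when each actuator reaches only some unstable modes. The periodic designs establish the thresholds and are not tuned for transient performance.

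## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\Xi$ be the transition matrix and $\pi$ the stationary law. Since $\pi(y)\ge\kappa$, we have $\kappa\pi(y)\le\Xi(x,y)\le\kappa^{-1}\pi(y)$. So the conditional law of the chain from time $k$ onward, given $\mathcal F_{k-1}$, lies between $\kappa$ and $\kappa^{-1}$ times its stationary law. In particular,
$$\kappa p(a)p(b)\le p(ab)\le\kappa^{-1}p(a)p(b).$$
Iterating gives $(\kappa p(0^l))^m\le p(0^{lm})\le(\kappa^{-1}p(0^l))^m$. By the Perron–Frobenius theorem, $p(0^m)^{1/m}\to\beta$. Hence $\kappa\beta^l\le p(0^l)\le\kappa^{-1}\beta^l$. This proves (3) and (4).

Next write $\Xi=\kappa\mathbf 1\pi+(1-\kappa)R$, where $R$ is stochastic and $\pi R=\pi$. Then $\Xi^l-\mathbf 1\pi=(1-\kappa)^l(R^l-\mathbf 1\pi)$, so $\operatorname{Cov}(\theta_0,\theta_l)\le(1-\kappa)^l\bar\theta$. The stationary variance of $\sum_{t\in\mathcal K}\theta_t$ is thus at most $2L\bar\theta/\kappa$. Conditioning costs a factor $\kappa^{-1}$, and $\bar\theta\ge\kappa$. This proves (5). ∎

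**Proof of Lemma 2.** For $0\le t\le T$, with $b$ ranging over $\{0,1\}^{T-t}$, define
$$m_t=\sum_bp(b)Y(0^tb),\qquad V_t=\sum_bp(b)(Y(0^tb)-m_t)'(Y(0^tb)-m_t).$$
Then $m_0=\mu$, $m_T=0$ and $V_0\le I$.

*Step 1: the mean is controlled by the $V_t$.* Let $t\le u\le T$. Keep in $V_t$ only the words that begin with $0^{u-t}$. By (3),
$$V_t\ge\kappa^2\beta^{u-t}\big[V_u+(m_u-m_t)'(m_u-m_t)\big].\tag{12}$$
Since $\mu=\sum_{t<T}(m_t-m_{t+1})$ and $\beta\ge\kappa$, the Cauchy–Schwarz inequality gives
$$\mu'\mu\le T\kappa^{-3}\sum_{t<T}V_t.\tag{13}$$

*Step 2: each $V_t$ is large in at most $r$ directions.* Fix $t<T$. By (3),
$$n\ge\operatorname{tr}V_0\ge\kappa\sum_{a\in\{0,1\}^t}p(a)\sum_bp(b)|Y(ab)-\mu|_F^2.$$
So for some $a$ the inner sum is at most $n/\kappa$. For $x\in\mathcal N_a$, the functions $b\mapsto Y(ab)x$ and $b\mapsto Y(0^tb)x$ differ by a constant, and hence have the same variance. Therefore
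$$x'V_tx\le(n/\kappa)|x|^2\quad\text{on a subspace of codimension at most }r.\tag{14}$$

*Step 3: one ellipsoid bounds all the $V_t$.* Put $U_t=\sum_{u=t}^{T-1}\beta^{u-t}V_u$ and $\ell=nT\kappa^{-3}$. By (12) and the definition of $U_t$,
$$V_t\le U_t\le T\kappa^{-2}V_t,\qquad U_t\le\beta^{-1}U_{t-1}\quad(t\ge1).\tag{15}$$
Start from $Z_0=\ell I\ge U_0$. Let $1\le t<T$, and suppose that $Z_{t-1}\ge\ell I$ and $Z_{t-1}\ge U_{t-1}$. Consider
$$S=Z_{t-1}^{-1/2}U_tZ_{t-1}^{-1/2}.$$
By (15), all eigenvalues of $S$ are at most $\beta^{-1}$. By (14) and (15), $x'U_tx\le\ell|x|^2\le x'Z_{t-1}x$ on a subspace of codimension at most $r$. So at most $r$ eigenvalues of $S$ exceed one.

Let $S_+$ be obtained from $S$ by raising to one every eigenvalue below one, and set $Z_t=Z_{t-1}^{1/2}S_+Z_{t-1}^{1/2}$. Then
$$U_t\le Z_t,\qquad Z_{t-1}\le Z_t\le\beta^{-1}Z_{t-1},\qquad\det Z_t\le\beta^{-r}\det Z_{t-1}.$$
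By induction, $Z=Z_{T-1}$ dominates every $V_t$ with $t<T$, and
$$\ell I\le Z\le\ell\beta^{-T}I,\qquad\det Z\le\ell^n\beta^{-rT}.$$
The product of the $i$ largest eigenvalues of $Z$ is therefore at most $\ell^i\beta^{-T\min(i,r)}$. Finally, (13) gives $\mu'\mu\le T^2\kappa^{-3}Z$, and the claim follows. ∎

## Appendix B. Proof of Theorem 1

Let $T=d+1$ and $N=JT$, and divide the horizon into $J$ blocks of length $T$. A packet due at time $k$ is $\mathcal F_{k-d-1}$-measurable. Hence all packets due in a block are determined by $x_0$ and the earlier blocks.

*Step 1: independent blocks.* Let $\tilde{\mathbb E}$ refer to the law under which the blocks of link states are independent, each with its stationary distribution. Each transition across a block boundary satisfies $\Xi(x,y)\ge\kappa\pi(y)$, so
$$\mathbb E|x_N|^2\ge\kappa^{qJ}\,\tilde{\mathbb E}|x_N|^2.\tag{16}$$
Write $s=(s^j)$ and $\tau=(\tau^j)$. Define $W_J=|x|^2$ and
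$$W_l(x,s,\tau)=\min_v\tilde{\mathbb E}\,W_{l+1}(x^+,s^+,\tau^+).$$
Here $v=(v^j)$ is the deterministic list of packets due in the block that starts at time $lT$, and $(x^+,s^+,\tau^+)$ is the state at its end. By induction, $W_l$ is a positive semi-definite quadratic form in $(x,s)$ for each $\tau$. Dynamic programming gives $\tilde{\mathbb E}|x_N|^2\ge W_0(x_0,0,\tau_0)$.

If $s^j=0$, then $W_l$ does not depend on $\tau^j$. Indeed, until the next arrival, actuator $j$ has zero registers and zero output. At that arrival only $G^j_k$ and $D^j_k$ act, and afterwards the old $\tau^j$ is forgotten. If there is no arrival in the block, then $s^{j,+}=0$, and the claim follows from the same claim for $W_{l+1}$.

We may therefore write $W_l(x,0,\tau)=x'P_lx$. Moreover, the cross term between $x$ and $s^j$ in $W_l$ depends on $\tau$ only through $\tau^j$, because it can be computed with all other registers equal to zero.

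*Step 2: reduction to functions with memory $r_j$.* Suppose $P_{l+1}>0$, as holds for $P_J=I$. Completing the square gives matrices $K_j(\tau^j)$ with
$$W_{l+1}(x,s,\tau)\ge\Big|P_{l+1}^{1/2}\Big(x+\sum_jK_j(\tau^j)s^j\Big)\Big|^2.$$
Start the block with $s=0$, count time from its start, and let $\omega_j\in\{0,1\}^T$ be the arrival pattern of link $j$. Define the linear map $R_j(\omega_j)$ by
$$R_j(\omega_j)v^j=P_{l+1}^{1/2}\Big(\sum_{k=0}^{T-1}A^{T-1-k}B_ju^{a,j}_k+K_j(\tau^{j,+})s^{j,+}\Big).$$
With $E_0=P_{l+1}^{1/2}A^T$, we get
$$x'P_lx\ge\min_v\tilde{\mathbb E}\Big|E_0x+\sum_jR_j(\omega_j)v^j\Big|^2.$$
This least-squares problem has a minimizer of the form $v^j=X_jx$. Put $Y_j=R_jX_j$. Then
$$P_l\ge Q:=\tilde{\mathbb E}\Big[\Big(E_0+\sum_jY_j(\omega_j)\Big)'\Big(E_0+\sum_jY_j(\omega_j)\Big)\Big].$$

Each $Y_j$ has memory $r_j$. Clearly $Y_j(0^T)=0$. Given a prefix $a$ of length $t$, let $\mathcal N_a$ be the set of $x$ for which the packets $X_jx$ and the pattern $a$ yield $s^j_t=0$. Its codimension is at most $r_j$. For such $x$, the argument of Step 1 shows that the patterns $ab$ and $0^tb$ produce the same inputs from time $t$ onward, and the same term $K_js^{j,+}$. So $Y_j(ab)x-Y_j(0^tb)x$ involves only inputs before time $t$, and does not depend on $b$.

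*Step 3: the determinant.* The event that all packets are lost has positive probability and $E_0$ is invertible, so $Q>0$. The functions $Y_jQ^{-1/2}$ also have memory $r_j$. Let $\mu_j$ be their means and $\Sigma_j$ their covariance matrices in the sense of Lemma 2. Put $\mu_0=E_0Q^{-1/2}+\sum_{j\ge1}\mu_j$. Independence of the links gives
$$I=\mu_0'\mu_0+\sum_{j\ge1}\Sigma_j.$$
Hence $\mu_0'\mu_0\le I$, and Lemma 2 applies to every link.

Expand the determinant of $E_0Q^{-1/2}=\mu_0-\sum_{j\ge1}\mu_j$ by multilinearity in the columns. There are $(q+1)^n$ terms. Consider one that takes $i_j$ columns from $\mu_j$, where $\sum_{j\ge0}i_j=n$. By Fischer's inequality, its square is at most the product of the Gram determinants of these groups of columns. By eigenvalue interlacing, the $j$th Gram determinant is at most the product of the $i_j$ largest eigenvalues of $\mu_j'\mu_j$. Since
$$\sum_{j\ge1}\min(i_j,r_j)\log(1/\beta_j)\le c_1+\dots+c_n,$$
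Lemma 2 yields
$$\frac{|\det A|^{2T}\det P_{l+1}}{\det Q}\le\big((q+1)^2nT^3\kappa^{-6}\big)^n\,e^{T(c_1+\dots+c_n)}.$$
Use $P_l\ge Q>0$ and iterate from $l=J-1$ down to $0$. By (16) and (6), the matrix $P=\kappa^{qJ}P_0$ has the required properties. ∎

## Appendix C. Proof of Theorem 2

**(i)** Call $i\le\nu$ a *break* if $i=\nu$ or $|\lambda_i|>|\lambda_{i+1}|$. For a break, there is a real surjection $\Pi:\mathbb R^n\to\mathbb R^i$ with $\Pi A=A_1\Pi$, where $A_1$ has eigenvalues $\lambda_1,\dots,\lambda_i$. The sequence $\Pi x_k$ obeys (1) with matrices $A_1$ and $\Pi B_j$.

Apply Theorem 1 to this plant, for $i$ initial states that $\Pi$ maps to the standard basis. Stabilizability shows that $\operatorname{tr}P$, and hence $\det P$, stays bounded as $N\to\infty$. The expression (6) increases with the dimension, so (7) gives (8) at every break.

Between consecutive breaks, counting $0$ as a break, $h_l$ is constant and $c_l$ is nonincreasing. Thus $i\mapsto\sum_{l\le i}(h_l-c_l-\delta(d))$ is convex there. It is nonpositive at both ends, so (8) holds for all $i$. Letting $d\to\infty$ gives (9).

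**(ii)** *Step 1: one contraction is enough.* Split the plant into its stable part and the part with eigenvalues $\lambda_1,\dots,\lambda_\nu$. From now on $x$, $A$, $B_j$ refer to the latter. Then $A$ is invertible and each $(A,B_j)$ is controllable.

We will construct a linear scheme on a finite horizon $N$. It starts and ends with empty registers, uses only packets sent within the horizon, and gives
$$\mathbb E|x_N|^2\le\tfrac12|x_0|^2,\tag{17}$$
also conditionally on any earlier history of the links. Repeating it with period $N$ gives $\mathbb E|x_{lN}|^2\le2^{-l}|x_0|^2$. Within a period there are finitely many loss patterns, so all signals are bounded by a constant times $|x_{lN}|$. The stable part is then driven by exponentially decaying inputs. Thus (17) implies periodic stabilizability.

*Step 2: coordinates.* Decompose $\mathbb R^\nu$ into invariant subspaces according to the modulus of the eigenvalues. Choose a basis $e_1,\dots,e_\nu$ with $e_i$ in the subspace of modulus $|\lambda_i|$, and let the rows $f_i$ form the dual basis. The Jordan form gives
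$$|A^ke_i|\le C(k+1)^\nu|\lambda_i|^k,\qquad|f_iA^{-k}|\le C(k+1)^\nu|\lambda_i|^{-k}.\tag{18}$$
Put $y_i(k)=f_iA^{-k}x_k$. Then
$$x_k=\sum_iy_i(k)A^ke_i,\qquad y_i(k+1)=y_i(k)+\sum_jf_iA^{-k-1}B_ju^{a,j}_k.\tag{19}$$

*Step 3: a phase.* A phase with loading length $L$ runs from a time $t$ to $t'=t+d+L+\nu$. Some registers are assigned to distinct coordinates. A register $s$ of actuator $j$ that is assigned to coordinate $i$ works as follows.

1. The controller sends it the number $y_i(t)$ at times $t,\dots,t+L-1$. The register stays zero until time $t+d$.
2. For $t+d\le k<t+d+L$, it follows the hold rule $s_{k+1}=\theta^j_ky_i(t)+(1-\theta^j_k)s_k$ and produces no input.
3. In the last $\nu$ steps it ignores packets and contributes $\psi_ks$ to $u^{a,j}_k$. The vectors $\psi_k$ satisfy $\sum_kA^{-k-1}B_j\psi_k=-e_i$, and exist by controllability. The register is cleared in the last step.

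This is an actuator of the form (2). By (19), the register has no net effect on the other coordinates, and
$$y_i(t')=y_i(t)\,\mathbf 1\{\text{all }L\text{ packets are lost}\}.\tag{20}$$
If the register has capacity $c_l$, then (4) gives
$$\mathbb E[y_i(t')^2\mid\mathcal F_{t-1}]\le\kappa^{-2}e^{-c_lL}y_i(t)^2.\tag{21}$$
An unassigned coordinate satisfies (21) with capacity zero.

*Step 4: the schedule.* Choose $\eta>0$ so that (9) still holds with $h_i+\eta$ in place of $h_i$. We use the following standard fact [15, Chapters 2 and 5]. If two nonincreasing vectors $z,c\in\mathbb R^\nu$ satisfy $\sum_{l\le i}z_l\le\sum_{l\le i}c_l$ for all $i$, then $z$ is componentwise at most a convex combination of permutations of $c$.

So there are positive weights $w_1,\dots,w_\Phi$ with sum one, and permutations $\sigma_\phi$, such that
$$\sum_\phi w_\phi c_{\sigma_\phi(i)}\ge h_i+\eta,\qquad i=1,\dots,\nu.$$
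Run $\Phi$ phases in succession. Phase $\phi$ has loading length $\lceil w_\phi L\rceil$, and assigns to coordinate $i$ the register numbered $\sigma_\phi(i)$, if it exists. The total length is $N\le L+\Phi(d+\nu+1)$. By (18), (19) and (21),
$$\mathbb E|x_N|^2\le C(N+1)^{2\nu}e^{h_1\Phi(d+\nu+1)}e^{-\eta L}|x_0|^2,$$
where $C$ does not depend on $d$ or $L$. Taking $L$ to be a large enough constant multiple of $d+1$ gives (17). ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

**Necessity of (10).** If all packets before time $k$ are lost, then $x_k=A^kx_0$. By (3), $\mathbb E|x_k|^2\ge\kappa\beta^k|A^kx_0|^2$. Convergence to zero for all $x_0$ forces $\beta\rho^2<1$. The second inequality follows from (8) with $i=\nu$, since $c_1+\dots+c_\nu\le rc$.

**Sufficiency of (11).** We keep Steps 1–3 of the construction in Appendix C. In addition, the direct term $D_k$ is used to shrink $y_1$ while no register serves it. This disturbs the other coordinates, but they do not act back on $y_1$.

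*Step 1: choice of $f_1$.* Let $\zeta A=\lambda_1\zeta$ with $\zeta\ne0$, and take $\zeta$ real if $\lambda_1$ is real. The row $\operatorname{Re}\zeta$ is nonzero and vanishes on the invariant subspaces of the other moduli. So the basis can be chosen with $f_1=\operatorname{Re}\zeta$. Put
$$b_k=f_1A^{-k-1}B=\operatorname{Re}(\lambda_1^{-k-1}\zeta B).$$
Controllability gives $\zeta B\ne0$. There is a constant $C_0>0$ such that, of any two consecutive times, at least one satisfies
$$|b_k|\ge C_0\rho^{-k}.\tag{22}$$
This is clear for real $\lambda_1$. Otherwise it follows because the real-linear map $z\mapsto(\operatorname{Re}z,\operatorname{Re}(\lambda_1^{-1}z))$ is injective.

*Step 2: a round.* A round runs from a time $t$ to $t+d+2L_0$. The controller sends $y_1(t)$ in one extra packet entry at times $t,\dots,t+2L_0-1$. Among the corresponding arrival times, fix a set $\mathcal K$ of $L_0$ times satisfying (22). At $k\in\mathcal K$, the actuator applies
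$$u^a_k=-\frac{\theta_k\,b_k'}{\bar\theta L_0|b_k|^2}\,y_1(t).\tag{23}$$
This uses no register. By (19), the round multiplies $y_1$ by $1-(\bar\theta L_0)^{-1}\sum_{k\in\mathcal K}\theta_k$. By (5), the conditional second moment of this factor is at most $e^{-g(d+2L_0)}$, where $g=g(d)$.

*Step 3: a cycle.* By (11), $h_1<c$, and we can choose $\eta$ with
$$\max(\varepsilon,0)<\eta<\min\{h_1,(1-h_1/c)g\}.$$
Put $\alpha_1=(h_1-\eta)/c\in(0,1)$. Then
$$\alpha_1c+(1-\alpha_1)g>h_1,\qquad\alpha_1+\sum_{i\ge2}\frac{h_i}c=r+\frac{\varepsilon-\eta}c<r.$$
So there are $\alpha_i\in(h_i/c,1)$, for $i\ge2$, with $\sum_i\alpha_i\le r$. The polytope $\{\alpha\in[0,1]^\nu:\sum_i\alpha_i\le r\}$ has only $0/1$ vertices. Hence there are sets $I_\phi$ of at most $r$ coordinates, and positive weights $w_\phi$ with sum one, such that $\sum_{\phi:\,i\in I_\phi}w_\phi=\alpha_i$.

A cycle consists of successive phases that serve $I_\phi$ with loading length $L_\phi=\lceil w_\phi L\rceil$. If $1\notin I_\phi$, we also run $\lfloor L_\phi/(d+2L_0)\rfloor$ successive rounds from the start of the phase. These rounds end before any register produces an input. The cycle has length $T_c=L+O(1)$ as $L\to\infty$ with $d$ fixed.

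Over a cycle, (21) and Step 2 show that the second moment of $y_1$ is multiplied by at most
$$a_1=Ce^{-L(\alpha_1c+(1-\alpha_1)g)}.$$
For $i\ge2$, the conditional probability that every loading of coordinate $i$ in the cycle fails is at most $a_i=Ce^{-L\alpha_ic}$. Here $C$ does not depend on $L$. Fix $L$ so large that $a_ie^{h_iT_c}\le\frac14$ for all $i$.

*Step 4: many cycles.* Run cycles one after another, keeping the same time origin, and put
$$z_i(l)=|\lambda_i|^{lT_c}\,\|y_i(lT_c)\|.$$
From now on, constants may depend on $L$ but not on $l$. Step 3 gives $z_1(l+1)\le\frac12z_1(l)$.

Let $i\ge2$. Over a phase, $y_i$ changes as in (20) if it is served, and is unchanged if it is not, apart from the added terms $f_iA^{-k-1}Bu^a_k$ that come from (23). At the start $t$ of any round in cycle $l$, we have $|y_1(t)|\le C|y_1(lT_c)|$, because a cycle contains boundedly many rounds and each has a bounded factor. By (18), (22) and (23), each added term has modulus at most
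$$C(l+1)^\nu(\rho/|\lambda_i|)^{lT_c}\,|y_1(lT_c)|.$$
Minkowski's inequality now gives
$$z_i(l+1)\le\tfrac12z_i(l)+C(l+1)^\nu z_1(l).$$
Therefore $z_i(l)\le C(l+1)^{\nu+1}2^{-l}|x_0|$ for all $i$. By (18) and (19),
$$\|x_{lT_c}\|\le C(l+1)^{2\nu+1}2^{-l}|x_0|.$$
All these estimates hold conditionally on any earlier history of the link. For large $l$ we obtain (17) with $N=lT_c$, which proves periodic stabilizability.

**The equivalence.** Clearly (b) implies (a). Letting $d\to\infty$ in (10) shows that (a) implies (c). Under (c) we have $\varepsilon\le0$ and $0<h_1<c$, so (11) holds for every $d$. This gives (b). ∎

**Proof of Corollary 1.** As $\varepsilon\downarrow0$,
$$c=\frac{2\log M-\varepsilon}{r}\to\frac{2\log M}{r}>h_1.$$
So $\beta\rho^2<1$ for small $\varepsilon$, and $1-h_1/c$ stays bounded away from zero. For fixed $\kappa$, both $\delta(d)$ and $g(d)$ are of exact order $(\log d)/d$. Hence (10) fails for all $d>C_2\varepsilon^{-1}\log(1/\varepsilon)$ if $C_2$ is large enough. Likewise, (11) holds for $d=\lceil C_1\varepsilon^{-1}\log(1/\varepsilon)\rceil$ if $C_1$ is small enough. ∎
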